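# The Optimal Use of Speed Predictions in Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In scheduling with speed predictions, jobs are grouped into $m$ bags using only a prediction of the machine speeds, and the bags are scheduled once the true speeds are known. The guarantee of an algorithm is a curve: its approximation ratio as a function of the prediction error, running from its consistency to its robustness. Balkanski, Ou, Stein and Wei found one family of attainable curves.

We show how to determine, up to a factor $1+\epsilon$, which curves are attainable, and how to attain them. Our main result is an efficient polynomial-time approximation scheme that, on each instance, meets a given target curve within a factor $1+\epsilon$ whenever any algorithm meets it on that instance. We also give a finite procedure that decides, with the same precision, whether a curve is attainable on all instances. Both results hold for deterministic and for randomized algorithms, with arbitrary job sizes and speeds. They rest on a structural theorem for related machines: if the jobs above some size fit by themselves, then all machines far faster than that size can be treated as one machine.

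## 1 Introduction

Work often has to be divided before the resources that will process it are known. A forecast of these resources is usually available, but it may be wrong. The framework of *algorithms with predictions* [17] asks for guarantees that are strong when the forecast is right (*consistency*), degrade slowly with its error, and stay bounded when it is useless (*robustness*).

Stein and Zhong [20] introduced a scheduling model of this kind of commitment. Jobs are partitioned into $m$ bags, the number of available machines is then revealed, and the bags are scheduled whole so as to minimize the makespan. Eberle et al. [5] allowed arbitrary unknown speeds, and Minařík and Sgall [18] improved their bounds for equal and for small jobs. Approximation schemes are known when the number of identical machines has a given distribution [3, 8]. Recent work treats total completion time [4] and predictions in other robust scheduling problems [1].

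Balkanski, Ou, Stein and Wei [2] added a prediction of the speeds and called the problem *scheduling with speed predictions* (SSP). For $\alpha\in(0,1)$, their algorithm IPR has ratio $\min\{\eta^2(1+\alpha),\,2+2/\alpha\}$ at prediction error $\eta$. Their lower bound leaves a factor of four in the robustness, and it covers neither intermediate errors nor randomized algorithms.

A worst-case bound can also be far from what a particular instance allows. Let $\alpha=1/a$ for an integer $a\ge3$, and take $m\ge a^2$ machines with predicted speeds $a(a-1),a,\dots,a$. Let the jobs be unit jobs that exactly fill these machines. Started from the optimal schedule, IPR cannot move a bag to the first machine, so its ratio on equal speeds exceeds $1/\alpha-2$. Yet bags of $a$ or $a+1$ jobs are $(1+\alpha)$-consistent and $2$-robust. We therefore ask:

> *Which guarantees, as a function of the prediction error, are attainable on a given instance and in the worst case? Can they be attained efficiently?*

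**Our results.** Following Elenter et al. [7], we call a target guarantee a *profile*. Here it is a finite list $\Gamma$ of pairs $(\eta_k,\gamma_k)$, each requiring ratio at most $\gamma_k$ whenever the error is at most $\eta_k\in[1,\infty]$. A *strategy* is a partition in the deterministic setting and a distribution over partitions in the randomized setting. The following theorems hold in each setting.

**Theorem (Theorem 2 restated).** *There is an algorithm with running time $f(\Gamma,\epsilon)\cdot\mathrm{poly}(|I|)$ that, on every SSP instance $I$, either returns a strategy meeting $\Gamma$ within a factor $1+\epsilon$ or correctly reports that no strategy meets $\Gamma$ on $I$.*

**Theorem (Theorem 3 restated).** *There is a procedure that, given only $\Gamma$ and $\epsilon$, halts with a correct one of two answers: $\Gamma$ cannot be met on some instance, or $\Gamma$ can be met within a factor $1+\epsilon$ on every instance.*

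These theorems have the following consequences.

- For fixed $\alpha$, we can find a $(1+\epsilon)(1+\alpha)$-consistent partition whose robustness is within $1+\epsilon$ of that of the best $(1+\alpha)$-consistent partition of the given instance. It suffices to try the powers of $1+\epsilon$ as robustness targets and then rescale $\epsilon$.
- The optimal worst-case trade-off between consistency, intermediate errors and robustness can be computed to any precision. In particular, the optimal deterministic and randomized ratios without predictions are computable real numbers.
- Our randomized strategies are uniform over a number of partitions that does not depend on the instance.
- Both theorems extend to speeds in $\{0,1\}$ (Theorem 4).

| Quantity | Lower bound | Upper bound |
|---|---|---|
| Robustness at consistency $1+\alpha$ | $(1+\alpha)/(2\alpha)$ [2] | $2+2/\alpha$ [2] |
| Ratio at error $\eta$ and consistency $1+\alpha$ | – | $\eta^2(1+\alpha)$ [2] |
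| Ratio without predictions | $e/(e-1)$ [5] | $2$ [5] |
| The same, with speeds in $\{0,1\}$ | $4/3$ [20] | $5/3+\epsilon$ [20] |

*Table 1. Published deterministic bounds for general jobs and unbounded $m$. In each row we compute and attain the optimum, losing a factor $1+\epsilon$ in each guarantee.*

The dependence on $1/\epsilon$ cannot be polynomial unless P = NP, since the profile $\{(1,1)\}$ contains makespan minimization. Our function $f$ is far too large for practical use, and we obtain no closed forms or new numerical values for the quantities in Table 1.

Profiles and prediction-specific optimality were previously studied for online problems such as one-way trading [7, 15]. The goal of Theorem 3 follows the competitive-ratio approximation schemes of Günther et al. [10].

**Technical overview.** SSP is a game with three moves: choose bags, choose speeds, assign the bags. We describe each move by a constant number of integers. The game then becomes a formula of Presburger arithmetic, a tool used for parameterized algorithms in [13].

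For the bags, we adapt the idea behind IPR, which pays for splitting large bags by moving small ones. It shows that every partition is nearly dominated, on all speed vectors at once, by one in which bags with several jobs have bounded size. Rounded bag sizes can then be counted, as in [3, 8].

The speeds are the main difficulty. At an intermediate error, the adversary chooses from a box around the prediction, and this box can span arbitrarily many scales. We would like to record only the total speed of the fast machines. However, jobs just below any cutoff may fit into that total and not into the individual machines. Nor can we discard a scale of small volume, since its jobs may fit nowhere else.

Theorem 1 resolves this by joining two packings, one valid at small scales and one at large scales. If capacity drops sharply between two scales, we switch packings there and repair the mismatch with the Steinitz lemma. Otherwise we switch gradually over many scales. The same theorem shows that nearly worst-case instances have descriptions of constant dimension, which gives Theorem 3.

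## 2 Preliminaries

For finite multisets $x$ of item sizes and $c$ of machine capacities, write $x\preceq c$ if the items can be assigned to the machines within their capacities. This relation is transitive. Let $\mathrm{opt}(x,c)=\min\{\lambda:x\preceq\lambda c\}$. We write $\|x\|$ for the sum of $x$, and $x_{>a}$ for its items larger than $a$. To *merge* machines is to replace them by one machine with their total capacity.

An instance consists of $n$ positive job sizes $p$ and predicted speeds $\hat s_1\ge\dots\ge\hat s_m\ge0$. Speed vectors are nonnegative and nonzero. We use $B$ both for a partition into $m$ possibly empty bags and for its vector of bag sizes. Its ratio on speeds $s$ is
$$\rho(B,s)=\mathrm{opt}(B,s)/\mathrm{opt}(p,s)\ge1 .$$
As in [2], the second stage is solved optimally. Using the scheme of [12] there costs another factor $1+\epsilon$.

The error in [2] is the largest factor by which some $s_i$ and $\hat s_i$ differ, after scaling so that $\max_i s_i=\hat s_1$. Call $s$ *$\eta$-close* if
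$$s_1=\hat s_1,\qquad \hat s_i/\eta\le s_i\le\min\{\eta\hat s_i,\hat s_1\}\quad(i\ge2).$$
We denote this box by $[l^\eta,u^\eta]$. Every vector is $\infty$-close. Sorting $s$ does not increase its error, so up to scaling and permutation, the vectors of error at most $\eta$ are exactly the $\eta$-close ones.

A profile has rational entries $\eta_k,\gamma_k\ge1$, with $\eta_k=\infty$ allowed. A strategy *meets* $\lambda\Gamma$ if $\mathbb E\,\rho(B,s)\le\lambda\gamma_k$ for every $k$ and every $\eta_k$-close $s$. In the randomized setting, $s$ is thus chosen without seeing the random partition.

Finite profiles also capture nondecreasing curves that are eventually constant, such as that of IPR. Sample the curve at the powers of $1+\epsilon$ until it is constant, and at $\infty$. Projecting a $(1+\epsilon)\eta$-close vector onto the $\eta$-close box changes every ratio by at most a factor $(1+\epsilon)^2$.

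**Conventions.** Let $\bar\eta\ge1$ be an integer bounding all finite $\eta_k$. We assume that $1/\epsilon$ is an integer that is large enough in terms of $\Gamma$. A *constant* is a number computable from $\Gamma$ and $\epsilon$, while $O(\cdot)$ hides only factors computable from $\Gamma$. We write $a\lesssim b$ for $a\le(1+O(\epsilon))b$. *Efficiently* means in time $f(\Gamma,\epsilon)\cdot\mathrm{poly}(|I|)$. It suffices to prove our theorems with $O(\epsilon)$ in place of $\epsilon$.

**Presburger arithmetic.** A *formula* is built from linear inequalities with fixed rational coefficients, Boolean connectives, and quantifiers over the integers. Every formula can be effectively converted into an equivalent Boolean combination of linear inequalities and congruences. In particular, sentences are decidable [19]. A relation is *definable* if it is described by a formula computable from $\Gamma$ and $\epsilon$.

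Packing is definable when sizes and capacities come from a fixed finite set and are given by their multiplicities. One uses a variable for each capacity and each possible content of a machine. A constant number of machines of unbounded capacity may be added, with a variable for each such machine and each item size.

We use two greedy packing lemmas.

**Lemma 1.** *If $x,y\in\mathbb R^m_{\ge0}$ and $x_i\le y_i+\epsilon^2\|y\|/m$ for all $i$, then $x\preceq(1+5\epsilon)y$.*

*Proof.* Let $a=\|y\|/m$. If $y_i\ge\epsilon a$, put $x_i\le(1+\epsilon)y_i$ on machine $i$. The remaining items have size at most $2\epsilon a$, and we place them in additional capacities $4\epsilon y_i$. These sum to $4\epsilon am$, of which at most $2\epsilon am$ is ever used. So some machine always has room. ∎

For a partial packing of $x$ into $c$ and for $y>0$, define three quantities:

- $X(y)$ is the total size of the items of size at least $y$.
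- $S(y)$ is the total size of those among them that are packed on machines of capacity less than $y/\epsilon$.
- $C(y)$ is the total capacity of the machines of capacity at least $y$.

In the spirit of [11], an item is *coarse* on machine $i$ if its size exceeds $\epsilon c_i$. Only coarse items contribute to $S(y)$. If all items of size at least $y$ are packed, then the following inequality holds with $\xi=0$:
$$X(y)-S(y)\le(1+\xi)\,C(y/\epsilon).\tag{1}$$

**Lemma 2.** *Consider a partial packing and $\xi\ge0$. Suppose that, for every item size $y$, the unpacked items of size at least $y$ have total size at most $\xi C(y/\epsilon)$ plus the free space on the machines of capacity at least $y/\epsilon$. Then $x\preceq(1+\xi+\epsilon)c$. If every packed item is coarse on its machine, the condition at $y$ is exactly (1).*

*Proof.* Add the unpacked items in nonincreasing order. When an item of size $y$ is reached, the machines of capacity at least $y/\epsilon$ have total load less than $(1+\xi)C(y/\epsilon)$. One of them has load less than $(1+\xi)c_i$, and we put the item there. This adds at most $\epsilon c_i$.

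For the last claim, coarse items on these machines are larger than $y$. If their total size is $w$, the unpacked size in question is $X(y)-S(y)-w$ and the free space is $C(y/\epsilon)-w$. ∎

## 3 Fast Machines Can Be Merged

In this section we prove the structural theorem. Its constant does not depend on the numbers of items and machines or on the range of their sizes.

**Theorem 1.** *There is a computable integer $K=K(\epsilon)\ge1/\epsilon$ with the following property. Let $a>0$, and let $Q$ be a set of machines of $c$, each of capacity greater than $Ka$. If $x_{>a}\preceq c$, and $x$ can be packed after merging $Q$, then $x\preceq(1+O(\epsilon))c$.*

The Steinitz lemma [9] states that vectors in $\mathbb R^D$ of norm at most $\Delta$ that sum to zero can be ordered so that all partial sums have norm at most $D\Delta$. We apply it in the manner of Eisenbrand and Weismantel [6].

**Lemma 3.** *Let $\Delta$ be a positive integer, and let vectors $d_i\in\mathbb Z^D$ with $\|d_i\|_\infty\le\Delta$ sum to $g$. Then some subfamily of at most $M\|g\|_\infty$ vectors sums to $g$, where $M=2(2D\Delta+1)^D$.*

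*Proof.* Assume $g\ne0$ and take a minimal subfamily with sum $g$. Append $\|g\|_\infty$ vectors from $\{0,\pm1\}^D$ that sum to $-g$, and order all vectors by the Steinitz lemma. The partial sums take at most $M/2$ values.

The appended vectors divide the others into at most $2\|g\|_\infty$ runs. A run of length at least $M/2$ would contain a nonempty block with sum zero, contradicting minimality. ∎

*Proof of Theorem 1.* Scale so that $a=1$, and assume $Q\neq\emptyset$. Round the item sizes up to powers of $1+\epsilon$. Multiply the capacities by $1+\epsilon$ and round them up in the same way. Both given packings remain feasible. Let $\mathcal A$ be the packing with $Q$ merged, and let $\mathcal H$ be the packing of $x_{>1}$. Items of equal size are interchangeable.

Let $D$ bound the number of powers of $1+\epsilon$ in any interval $[y,y/\epsilon^2)$. Let $\Delta=\epsilon^{-2}$, and let $M$ be as in Lemma 3. Put
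$$\delta=\frac{\epsilon}{M\Delta+1},\qquad\theta=\frac{\epsilon\delta^2}{4},\qquad T=3+\frac1\theta,\qquad y_j=\epsilon^{-j}.$$
Group the machines outside $Q$ by their capacity, their coarse content in $\mathcal A$, and their coarse content in $\mathcal H$. The number of possible groups with capacity in $(y_3,y_T)$ is bounded by an integer $G$ that depends only on $\epsilon$. Set $K=4Gy_{T+1}$.

*Case 1: $C(y_{j+1})\le\delta C(y_j)$ for some $2\le j\le T$.* Let $y=y_{j-1}>1$. Call a machine *middle* if its capacity lies in $[y,y/\epsilon^2)$, and *top* if its capacity is at least $y/\epsilon^2$. All machines of $Q$ are top.

For a middle machine $i$, let $d_i$ record, for each size in $[y,y/\epsilon^2)$, its number of items in $\mathcal H$ minus its number in $\mathcal A$. Then $\|d_i\|_\infty\le\Delta$. Both packings put all items of these sizes on middle or top machines. Hence $g=\sum_i d_i$ is a difference of item counts on the top machines, and $\|g\|_\infty\le C(y/\epsilon^2)/y$. Lemma 3 gives a set $R$ of middle machines with
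$$\sum_{i\in R}d_i=g,\qquad |R|\le M\,C(y/\epsilon^2)/y .$$

Give the top machines and the machines of $R$ their items of size at least $y$ from $\mathcal H$. Give every other machine its content in $\mathcal A$. For each size at least $y$, the middle machines together hold as many items as in $\mathcal H$, so exactly the available items of that size are packed.

The unpacked items are smaller than $y$, and $\mathcal A$ had placed them on $R$ or on top machines. Their total size is at most
$$|R|\,y/\epsilon^2+C(y/\epsilon^2)\le(M\Delta+1)\,C(y/\epsilon^2)\le\epsilon\,C(y/\epsilon).$$
Since $C$ is nonincreasing, Lemma 2 applies with $\xi=\epsilon$.

*Case 2: $C(y_{j+1})>\delta C(y_j)$ for all $2\le j\le T$.* Define $q(v)=0$ for $v\le y_3$, $q(v)=1$ for $v\ge y_T$, and $q(v)=\theta\log_{1/\epsilon}(v/y_3)$ in between. In a group of $r$ machines of capacity $v$, let $\lfloor q(v)r\rfloor$ machines *follow* $\mathcal H$ and the others follow $\mathcal A$. The machines of $Q$ follow $\mathcal H$.

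Each machine offers one slot for each coarse item that it holds in the packing it follows. For each size, fill the slots of that size in order of increasing machine capacity, until the slots or the items run out. We verify (1) with $\xi=\epsilon$.

If $y\le y_2$, all machines relevant to $S(y)$ follow $\mathcal A$. By the filling order, $S(y)$ has the same value as in $\mathcal A$. The packing $\mathcal A$ satisfies (1) with $\xi=0$ whenever $y/\epsilon\le K$, because all of $Q$ is then counted in $C(y/\epsilon)$. If $y\ge y_T$, the same argument applies with $\mathcal H$.

Now let $y_2<y<y_T$. For a size $z\ge y$, let $a_z$ and $h_z$ count the items of size $z$ on machines of capacity less than $y/\epsilon$ in $\mathcal A$ and $\mathcal H$. Put $w_z=(1-q(y))a_z+q(y)h_z$. There are at least $w_z$ items of size $z$. Both packings satisfy (1) at $y$ with $\xi=0$, so
$$X(y)-\sum_{z\ge y}zw_z\le C(y/\epsilon).$$

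Let $o_z$ count the slots of size $z$ offered by the same machines. Consider a group of $r$ machines of capacity $v\in[y,y/\epsilon)$. The number following $\mathcal H$ differs from $q(y)r$ by at most $\theta r$, plus at most one if $v\in(y_3,y_T)$. Switching one machine changes slots of total size at most $2v$. Therefore
$$\sum_{z\ge y}z\,|o_z-w_z|\le2\theta C(y)+2Gy_T .$$
At least $\min\{o_z,w_z\}$ of these $o_z$ slots are filled. It follows that
$$X(y)-S(y)\le C(y/\epsilon)+2\theta C(y)+2Gy_T .$$

If $y_j\le y<y_{j+1}$, then $C(y/\epsilon)\ge C(y_{j+2})\ge\delta^2C(y_j)\ge\delta^2C(y)$. Also $C(y/\epsilon)\ge K$, since $Q\ne\emptyset$. Each of the last two terms is therefore at most $\epsilon C(y/\epsilon)/2$. This proves (1), and Lemma 2 completes the packing. ∎

## 4 The Algorithm

Set $L=\epsilon^{-3}$, $U=L/\epsilon$ and $Z=2UK$. An instance is *rounded* if $p$ and $\hat s$ are integral and

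- **(R1)** $\sum_j\min\{p_j,L\}\ge mL$, and
- **(R2)** there are no $m$ disjoint sets of jobs each of total size at least $3L$.

It is *scaled* if $1/3\le\mathrm{opt}(p,\hat s)\le1$.

**Describing partitions.** In a rounded instance, call a job *large* if its size exceeds $U$, and let $h$ be the number of large jobs. A partition is *balanced* if each large job is alone in its bag and all other bags, called *ordinary*, have size at most $2U$.

An ordinary bag has constantly many possible contents. The *code* of a balanced partition lists the number of ordinary bags with each nonempty content. A code is *valid* if it uses at most $m-h$ bags and exactly the jobs of size at most $U$. These are linear conditions.

**Describing speeds.** Let $\bar s$ be obtained from $s$ by merging the machines faster than $Z$, and let $\pi(s)$ be their total speed. The *signature* of an integral $s$ consists of $\pi(s)$ and the number of machines of each speed $1,\dots,Z$.

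Let $\Lambda$ be the set of powers of $1+\epsilon$ in $[1,3/\epsilon]$. Define the *cost* and the *merged cost* by
$$\mathrm{cost}(B,s)=\max\{1,\mathrm{opt}(B,s)\},\qquad \mathrm{mc}(B,s)=\min\{\lambda\in\Lambda:B\preceq\lambda\bar s\}.$$
If no such $\lambda$ exists, let $\mathrm{mc}(B,s)=\max\Lambda$.

For $\lambda\in\Lambda$, the relation $B\preceq\lambda\bar s$ says that some bags of size at most $3Z/\epsilon$ fit on the unmerged machines and leave total size at most $\lambda\pi(s)$. So $\mathrm{mc}$ is definable from the code, the signature, $\|p\|$, and the numbers of jobs of each size up to $3Z/\epsilon$.

The algorithm uses $N=1$ in the deterministic setting and the constant $N$ of Lemma 10 in the randomized setting. The tolerance $\lambda^*=1+O(\epsilon)$ is fixed in the proof of Theorem 2.

> **Algorithm 1: Match-Profile**
>
> **Input:** job sizes $p$, prediction $\hat s$, profile $\Gamma$, accuracy $\epsilon$.
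>
> 1. If $n\le m$, return singleton bags. Otherwise round and scale the instance (Lemma 4).
> 2. For each $k$, compute a description of the signatures of a set $\mathcal T_k$ of speed vectors (Lemma 9).
> 3. Search for valid codes of partitions $B_1,\dots,B_N$ such that
> $$\frac1N\sum_{r=1}^N\mathrm{mc}(B_r,s)\le\lambda^*\gamma_k\quad\text{for all }k\text{ and all }s\in\mathcal T_k.\tag{2}$$
> 4. If there are none, report that $\Gamma$ cannot be met. Otherwise convert the partitions back to the original jobs and return the uniform distribution on them.

### 4.1 Analysis of the algorithm

We first show that codes and signatures lose almost nothing. We then construct the sets $\mathcal T_k$, and finally prove the guarantee and the running time.

#### Analysis of the codes and signatures

**Lemma 4.** *An instance with $n>m$ can be efficiently turned into a rounded and scaled instance. Partitions can be efficiently converted in either direction, so that a strategy meeting $\lambda\Gamma$ becomes one meeting $(1+O(\epsilon))\lambda\Gamma$.*

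*Proof.* Form $m$ bags by the Longest Processing Time rule, and scale the jobs so that the smallest bag has size $L$. Then (R1) holds. Every bag larger than $2L$ is a single job [5]. If there are $r<m$ such bags, the other jobs have total size at most $2L(m-r)$.

Round each job of size at least $1/\epsilon$ up to an integer. Replace the other jobs, of total size $v$, by $\lceil v\rceil$ unit jobs. This preserves (R1). The jobs outside the $r$ singleton bags now total less than $3L(m-r)$. Among any $m$ disjoint sets, at least $m-r$ consist of such jobs, so (R2) holds.

To convert a partition, leave the individually rounded jobs in their bags. Refill each bag greedily with the other instance's remaining jobs, until the removed volume is reached or the jobs run out. A bag of size $b$ gets size at most $(1+\epsilon)b+1/\epsilon$. Since $1/\epsilon=\epsilon^2L$, Lemma 1 shows that the converted partition $B'$ satisfies $B'\preceq(1+O(\epsilon))B$.

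Applying this to optimal partitions shows that the two values of $\mathrm{opt}(p,s)$ agree within $1+O(\epsilon)$ for every $s$. Conversion therefore increases every ratio by at most such a factor.

Finally, use a $2$-approximation [11] to scale $\hat s$ so that $1/2\le\mathrm{opt}(p,\hat s)\le1$. Then $\|\hat s\|\ge mL$. Round $\hat s$ up to integers. For finite $\eta_k$, this moves each endpoint of the $\eta_k$-close box by at most $\bar\eta$, and every vector in either box has sum at least $mL/\bar\eta$. By Lemma 1, projecting from one box onto the other changes all makespans by a factor $1+O(\epsilon)$. The same lemma shows that the new instance is scaled. ∎

In Lemmas 5 to 10 the instance is rounded, but it need not be scaled.

**Lemma 5.** *For every partition $B'$ there is a balanced partition $B\preceq(1+6\epsilon)B'$. Every balanced partition satisfies $\rho(B,s)\le2+2/\epsilon$ for all $s$.*

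*Proof.* Cut each bag $B'_i$ into single large jobs, sets of other jobs with total size in $(U,2U]$, and at most one further set of size at most $U$. This gives at most $1+e_i$ pieces, where $e_i=\lfloor B'_i/U\rfloor$. Place them on machine $i$, and give that machine $e_i$ tokens.

While there are more than $m$ pieces, two of them are smaller than $3L$, by (R2). Unite them, place the union on a machine that has a token, and spend that token. There are enough tokens, and the result is balanced. Machine $i$ has load at most $B'_i+6Le_i\le(1+6\epsilon)B'_i$.

For the second claim, suppose $p\preceq s$, and put the large jobs where this packing puts them. Additional capacities $(1+2/\epsilon)s$ sum to at least $\|p\|+2Um$, by (R1). Hence the ordinary bags fit into them greedily. ∎

**Lemma 6.** *If $B$ is balanced and $p\preceq(1+O(\epsilon))s$, then $\mathrm{mc}(B,s)\lesssim\mathrm{cost}(B,s)\lesssim\mathrm{mc}(B,s)$, and $B\preceq\mathrm{mc}(B,s)\,\bar s$.*

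*Proof.* By Lemma 5, $\mathrm{cost}(B,s)\le\max\Lambda$. Merging machines preserves packings, which gives the first inequality and the last claim.

Let $\lambda=\mathrm{mc}(B,s)$. The bags larger than $2U$ are single jobs, so they fit into $(1+O(\epsilon))\lambda s$. All bags fit after merging the machines with $s_i>Z=2UK$. Theorem 1 with $a=2U$ gives the second inequality. ∎

#### Analysis of the prediction error

For finite $\eta_k$, a *$k$-box* is the set of integral vectors in $[\lceil\tau l^{\eta_k}\rceil,\lceil\tau u^{\eta_k}\rceil]$, where $\tau$ is a power of $1+\epsilon$ in $[1/(3\bar\eta),3\bar\eta]$. There are constantly many such boxes. Their endpoints $l,u$ satisfy $u\le Hl$, where $H=\bar\eta^2$. For $\eta_k=\infty$, the only $k$-box is $\mathbb Z_{\ge0}^m$. A *$k$-test* is a vector $t$ in a $k$-box with $p\preceq t$.

**Lemma 7.**

*(a) If $t$ lies in a $k$-box and $p\preceq(1+O(\epsilon))t$, there is an $\eta_k$-close $s$ with $\mathrm{cost}(B,t)\lesssim\rho(B,s)$ for all $B$.*

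*(b) If $s$ is $\eta_k$-close, $\tau\in[1/(3\bar\eta),2\bar\eta]$ and $p\preceq\tau s$, there is a $k$-test $t$ with $\mathrm{cost}(B,\tau s)\lesssim\mathrm{cost}(B,t)$ for all $B$.*

*Proof.* (a) Since $\mathrm{opt}(p,t)\lesssim1$, we have $\mathrm{cost}(B,t)\lesssim\rho(B,t)$. If $\eta_k=\infty$, take $s=t$. Otherwise let $\tau$ be the scale of the box and take $s=\min\{t/\tau,u^{\eta_k}\}$ coordinatewise. Then $\tau s\le t\le\tau s+1$, so (R1) and Lemma 1 give $\rho(B,t)\lesssim\rho(B,s)$.

(b) Round $\tau$ up to a power $\tau'$ of $1+\epsilon$, and take $t=\lceil\tau's\rceil$. This is a $k$-test, and $t\preceq(1+O(\epsilon))\tau s$ by (R1) and Lemma 1. ∎

To describe the signatures of the tests, we need to know how far the adversary can slow down the fast machines. The next lemma uses a mixed integer program with few integral variables, an idea from Jansen's scheme [12].

**Lemma 8.** *Let $x$ be a multiset of items, and let $l,u$ be integral with $1/\epsilon\le l_i\le u_i\le Hl_i$. We can efficiently either conclude that no $s\in[l,u]$ has $x\preceq s$, or find an integral $s^*\in[l,u]$ such that $x\preceq(1+O(\epsilon))s^*$ and $\|s^*\|\lesssim\|s\|$ for every $s\in[l,u]$ with $x\preceq s$.*

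*Proof.* The case of no machines is trivial. Round the items up to powers of $1+\epsilon$, and let $v^+$ be the least such power that is at least $(1+\epsilon)v$. The *type* of machine $i$ is $(l_i^+,u_i^+)$. A *mode* of this type is a capacity $c\in[l_i^+,u_i^+]$ that is a power of $1+\epsilon$, together with a multiset of coarse items of total size at most $c$.

Use one nonnegative variable for each type and mode, and minimize the total capacity subject to these linear constraints:

- The variables of a type sum to its number of machines.
- No item size is used more often than it occurs.
- Inequality (1) holds with $\xi=0$ for every item size $y$.

If $x\preceq s$ for some $s\in[l,u]$, the capacities $s_i^+$ and the coarse items of that packing give an integral solution of value at most $(1+\epsilon)^2\|s\|$.

Let $u_1$ be the largest upper bound. Each value of $u_i^+$ accounts for constantly many variables. By a geometric sum, there is a constant $\kappa\in(0,1)$ such that the capacities of all modes of types with $u_i^+<\kappa u_1$ sum to at most $\epsilon u_1/H$. Require the other variables to be integral. There are constantly many of them, so Lenstra's algorithm [14] solves the program efficiently. If it is infeasible, no suitable $s$ exists.

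Otherwise round the fractional variables down, and give each machine left without a mode capacity $l_i^+$ and no items. The total capacity does not increase. Machine 1 has capacity $c_1\ge u_1/H$. For $y\le\epsilon c_1$, the rounding decreases $S(y)+C(y/\epsilon)$ by at most $\epsilon c_1\le\epsilon C(y/\epsilon)$. For larger $y$, no rounded variable occurs in (1). Thus Lemma 2 applies with $\xi=\epsilon$, and $s_i^*=\min\{u_i,\lfloor c_i\rfloor\}$ is as required. ∎

**Lemma 9.** *For each $k$ there is a set $\mathcal T_k$ with the following properties.*

*(i) Every $s\in\mathcal T_k$ lies in a $k$-box and satisfies $p\preceq(1+O(\epsilon))s$.*

*(ii) For every $k$-test $t$ there is an $s\in\mathcal T_k$ with $\mathrm{mc}(B,t)\lesssim\mathrm{mc}(B,s)$ for all balanced $B$.*

*(iii) The signatures of $\mathcal T_k$ are described by one of constantly many formulas. The formula and the integer values of its parameters can be computed efficiently.*

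*Proof.* If $\eta_k=\infty$, take the tests with at most one machine faster than $Z$. Their signatures are definable in the same way as $\mathrm{mc}$. For any test $t$, the vector $\bar t$, padded with zeros, is such a test and has the same signature.

Now let $\eta_k$ be finite. We treat each $k$-box $[l,u]$ separately and take the union. A machine with $u_i>HZ$ is faster than $Z$ throughout the box. Among the values $Y=HZ(HK)^j$ with $0\le j<1/\epsilon$, choose the one minimizing the sum of the $u_i$ that lie in $(Y,HKY]$.

Call machine $i$ *near* if $u_i\le Y$, *buffer* if $Y<u_i\le HKY$, and *far* otherwise. Far machines have $l_i>KY$. The $1/\epsilon$ intervals are disjoint, so every $t$ in the box satisfies
$$\sum_{i\text{ buffer}}u_i\le\epsilon\sum_{i:\,u_i>HZ}u_i\le\epsilon H\pi(t).\tag{3}$$

Apply Lemma 8 to $p_{>Y}$ and the buffer and far machines. Near machines cannot hold these jobs. So if the lemma reports infeasibility, the box contains no test and we discard it. Otherwise it returns $s^*$. Include in $\mathcal T_k$ every $s$ in the box such that

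- $s_i=u_i$ on the buffer machines,
- $s_i\ge s_i^*$ on the far machines, and
- $p$ can be packed into $s$ after merging the far machines.

Such an $s$ satisfies $p_{>Y}\preceq(1+O(\epsilon))s$. Theorem 1 with $a=Y$ therefore gives (i).

For (ii), let $t$ be a test in the box. Set $s=t$ on the near machines and $s=u$ on the buffer. On the far machines, choose integers between $s_i^*$ and $u_i$ with total
$$\max\Big\{\sum_{i\text{ far}}t_i,\ \sum_{i\text{ far}}s_i^*\Big\}.$$
Then $s\in\mathcal T_k$, and $s$ and $t$ have the same machines of speed at most $Z$. By Lemma 8, $\|s^*\|\lesssim\sum_{i\text{ buffer or far}}t_i$. Together with (3), this gives $\pi(s)\lesssim\pi(t)$. Hence $\bar s\preceq(1+O(\epsilon))\bar t$, and (ii) follows from the last claim of Lemma 6.

For (iii), the near and buffer machines have constantly many pairs $(l_i,u_i)$, and we use their multiplicities as parameters. The far machines affect the signature and the packing condition only through their total speed. This total can be any integer between $\sum_{i\text{ far}}s_i^*$ and $\sum_{i\text{ far}}u_i$, which are two more parameters. The packing condition is definable from $\|p\|$ and the numbers of jobs of each size up to $HKY$. ∎

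#### Analysis of the guarantee and the running time

Sampling gives sparse mixed strategies in finite games [16]. Here definability makes the sample size independent of the instance.

**Lemma 10.** *There is a constant $N$ such that, for every distribution over balanced partitions $B$, there are balanced partitions $B_1,\dots,B_N$ with $\frac1N\sum_r\mathrm{mc}(B_r,s)\le\mathbb E\,\mathrm{mc}(B,s)+3\epsilon$ for all integral $s$.*

*Proof.* Consider the family of sets of codes $\{B:\mathrm{mc}(B,s)\ge\lambda\}$, indexed by $s$ and $\lambda\in\Lambda$. After quantifier elimination, each is a Boolean combination of at most $r_0$ inequalities and congruences with moduli at most $r_0$, for a constant $r_0$. Each of these compares a fixed linear form of the code with a number that depends on $s$ and on the instance. On $d$ codes, it therefore selects at most $d+r_0$ different subsets.

A shattered set of $d$ codes thus satisfies $2^d\le|\Lambda|(d+r_0)^{r_0}$, so the family has constant VC dimension. By the theorem of Vapnik and Chervonenkis [21], a sample of constant size $N$ estimates the probabilities of all its sets within $\epsilon^2$, with positive probability. Integrating over thresholds in $[0,3/\epsilon]$ gives the claim. ∎

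**Theorem 2.** *In both the deterministic and the randomized setting, Match-Profile runs in time $f(\Gamma,\epsilon)\cdot\mathrm{poly}(|I|)$ for a computable $f$. After rescaling $\epsilon$, it either returns a strategy meeting $(1+\epsilon)\Gamma$ or correctly reports that no strategy meets $\Gamma$.*

*Proof.* Suppose some strategy meets $\Gamma$. By Lemmas 4 and 5, a strategy using only balanced partitions meets $(1+O(\epsilon))\Gamma$ on the rounded instance. For $s\in\mathcal T_k$, Lemmas 9(i), 6 and 7(a) give
$$\mathbb E\,\mathrm{mc}(B,s)\lesssim\mathbb E\,\mathrm{cost}(B,s)\lesssim\gamma_k .$$
In the randomized setting, apply Lemma 10 as well. Let $\lambda^*=1+O(\epsilon)$ bound the total loss in these steps. Then (2) has a solution, so a negative report is always correct.

Conversely, suppose (2) holds, and let $s$ be $\eta_k$-close in the rounded instance. Put $\tau=\mathrm{opt}(p,s)$. If $\eta_k$ is finite, then $\tau\in[1/(3\bar\eta),\bar\eta]$, because the instance is scaled. If $\eta_k=\infty$, rescale $s$ so that $\tau=1$. Lemmas 7(b), 6 and 9(ii) give a test $t$ and a vector $s'\in\mathcal T_k$ such that, for every balanced $B$,
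$$\rho(B,s)=\mathrm{cost}(B,\tau s)\lesssim\mathrm{cost}(B,t)\lesssim\mathrm{mc}(B,t)\lesssim\mathrm{mc}(B,s').$$
Averaging over $B_1,\dots,B_N$ and applying Lemma 4 proves the guarantee.

For the running time, validity of the codes together with (2) is expressed by one of constantly many formulas, with the instance entering through integer parameters. For each prefix of the coordinates of the codes, quantify the remaining coordinates existentially and eliminate all quantifiers. This takes time depending only on $\Gamma$ and $\epsilon$. The resulting formulas can be evaluated efficiently. Each coordinate lies in $\{0,\dots,m\}$, so we find a solution by fixing the coordinates one at a time. ∎

## 5 The Worst-Case Trade-off Is Computable

We now quantify over all instances. Call a rounded instance *compact* if its jobs have size at most $2V$ and at most $1/\epsilon+1$ of its predicted speeds exceed $W$, where
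$$V=3Z/\epsilon+1,\qquad W=6\bar\eta^2V/\epsilon .$$
We show that compact instances are essentially the hardest ones.

**Theorem 3.** *In both settings, there is a procedure that takes $\Gamma$ and $\epsilon$ and halts with a correct one of two answers: on some instance no strategy meets $\Gamma$, or on every instance some strategy meets $(1+\epsilon)\Gamma$.*

*Proof.* A compact instance is described by constantly many integers: the multiplicities of the job sizes and of the predicted speeds up to $W$, and the remaining predicted speeds. Condition (R1) is linear. Condition (R2) is definable, because minimal job sets of size at least $3L$ have constantly many possible contents.

The signatures of the $k$-tests are definable from this description. For finite $\eta_k$, treat machine 1 and the machines with $\hat s_i>W$ individually. All other machines have bounded speed in every $k$-box. For $\eta_k=\infty$, argue as in Lemma 9. The following statement is therefore a sentence of Presburger arithmetic, and the procedure decides it.

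> ($\Theta$) Every compact instance has valid codes of partitions $B_1,\dots,B_N$ with $\frac1N\sum_r\mathrm{mc}(B_r,t)\le\lambda^*\gamma_k$ for all $k$ and all $k$-tests $t$.

If $\Gamma$ can be met on every instance, the first paragraph of the proof of Theorem 2 shows that $\Theta$ holds. That argument applies to all tests and does not need a scaled instance. So if $\Theta$ is false, the first answer is correct.

Suppose $\Theta$ is true. By Lemma 4, it suffices to meet $(1+O(\epsilon))\Gamma$ on an arbitrary rounded and scaled instance $(p,\hat s)$.

*The compact instance.* We construct $(p^\circ,\hat s^\circ)$ in two steps.

1. Cut each job larger than $2V$ into integral pieces with sizes in $[V,2V]$. For each additional job created, add a machine of predicted speed zero.
2. Call machine $i$ *fast* if $\hat s_i>W$, and let $F$ be the total predicted speed of the fast machines. If there are more than $1/\epsilon+1$ of them, replace them by $1/\epsilon$ machines of speed $a=\lceil\epsilon F\rceil>W$, one machine of speed $\bar\eta a$, and enough machines of speed zero to preserve their number.

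Each additional job adds $L$ to both sides of (R1). The jobs of size at most $U$ and the number $m-h$ are unchanged. Condition (R2) says exactly that these jobs contain no $m-h$ disjoint sets of size at least $3L$, so it is preserved. Hence the new instance is compact, and the two instances have the same valid codes.

Take the codes given by $\Theta$. They describe partitions $B_r^\circ$ of $p^\circ$ and $B_r$ of $p$. For each $r$, these two partitions have the same total size and the same nonempty bags of size less than $V$.

*Transferring the speeds.* Let $s$ be $\eta_k$-close to $\hat s$ and put $\tau=\mathrm{opt}(p,s)$. As before, we may assume $\tau\in[1/(3\bar\eta),\bar\eta]$. We construct a vector $s^\circ$ that is $\eta_k$-close to $\hat s^\circ$ and has two properties:

(a) $p^\circ\preceq(1+\epsilon)\tau s^\circ$.

(b) The vectors $\tau s^\circ$ and $\tau s$ have the same machines with speeds in $(0,Z]$, and $\pi(\tau s^\circ)\lesssim\pi(\tau s)$.

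If $\eta_k=\infty$ or step 2 made no replacement, pad $s$ with zeros. Both properties hold because $p^\circ\preceq p$.

Otherwise let $F_s$ be the total speed of the fast machines under $s$, so $1/\eta_k\le F_s/F\le\eta_k$. Give each of the $1/\epsilon$ new machines speed $aF_s/F$, and give the new fastest machine its predicted speed $\bar\eta a$. Keep the speeds of the machines that were not fast, and give all remaining machines speed zero. This vector is $\eta_k$-close to $\hat s^\circ$.

After multiplication by $\tau$, the old fast machines and their nonzero replacements all have speed at least $W/(3\bar\eta^2)=2V/\epsilon>Z$. The replacements have total speed between $\tau F_s$ and $(1+O(\epsilon))\tau F_s$, which gives (b).

For (a), start from a packing of $p^\circ$ into $\tau s$. The jobs on the fast machines have total size at most $\tau F_s$, and each has size at most $2V$. Lemma 2 places them on the replacements within a factor $1+\epsilon$.

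*Transferring the guarantee.* By (a), Lemma 7(b) applies to the compact instance with scale $(1+\epsilon)\tau$. Together with Lemma 6 and $\Theta$, it gives
$$\frac1N\sum_r\lambda_r\lesssim\gamma_k,\qquad\text{where }\lambda_r=\mathrm{cost}(B_r^\circ,\tau s^\circ).$$
It remains to show that $\rho(B_r,s)\lesssim\lambda_r$. If $\lambda_r>3/\epsilon$, this follows from Lemma 5.

Otherwise consider a packing of $B_r^\circ$ into $\lambda_r\tau s^\circ$. The machines with $\tau s_i^\circ\le Z$ hold only bags of size at most $\lambda_rZ<V$, and these are also bags of $B_r$. The remaining bags of the two partitions have the same total size. By (b), $B_r$ therefore fits into $(1+O(\epsilon))\lambda_r\tau s$ after merging the machines with $\tau s_i>Z$.

The bags of $B_r$ larger than $2U$ are single jobs, and they fit into $\tau s$. Theorem 1 now gives $\rho(B_r,s)=\mathrm{opt}(B_r,\tau s)\lesssim\lambda_r$. ∎

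When the procedure gives the second answer, Theorem 2 applied to $(1+\epsilon)\Gamma$ yields a polynomial-time algorithm that meets $(1+\epsilon)^2\Gamma$ on every instance.

## 6 The Special Case of $\{0,1\}$ Speeds

In the model of Stein and Zhong [20], some number $m_0\in\{1,\dots,m\}$ of identical machines is available. As in [2], the prediction is a number $\hat m\in\{1,\dots,m\}$. We measure its error by $\max\{m_0/\hat m,\hat m/m_0\}$ and define profiles accordingly.

**Theorem 4.** *Theorems 2 and 3 hold for speeds in $\{0,1\}$.*

*Proof.* Round the jobs as in Lemma 4, and restrict to balanced partitions by Lemma 5. The optimal makespan $z$ on $m_0$ machines is then an integer.

If $z>Z\ge2U/\epsilon$, every balanced partition has ratio at most $1+\epsilon$ on $m_0$ machines. To see this, place the large jobs as in an optimal schedule and add the ordinary bags by Lemma 2.

It therefore suffices to use as $k$-tests the vectors $t$ with $p\preceq t$ that consist of $m_0$ machines of a common integral speed at most $Z$, where $m_0$ has error at most $\eta_k$. Their signatures are definable, and no machines are merged. The cost on such a test is at most the ratio on $m_0$ machines, with equality when the common speed is $z$. The proof of Theorem 2 applies with these tests as $\mathcal T_k$.

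An instance with a job larger than $Z$ has no tests. For the analogue of Theorem 3, it thus suffices to let $\Theta$ range over $m$, $\hat m$, and the multiplicities of the job sizes $1,\dots,Z$, subject to (R1) and (R2). ∎
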